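# Optimal Shaping Removal Under Transition Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct reward comparisons must remove potential shaping without magnifying the rewards, or the errors in them. The Relative Shaping Error (RSE) of Nyanhongo, Henrique and Santos is the ratio of these two effects. They bound it by $M/(3Z)$ for their SRRD method, assuming that almost all forward transitions are sampled. Some earlier methods remove shaping exactly, but they can magnify errors by the effective horizon or by the square root of the number $N$ of sampled states. This paper introduces Rescaled Ball Averaging (RBA), which has zero RSE and amplification $O(\log N)$ on every set of sampled transitions and for every discount factor. We prove that this order is optimal, even among nonlinear methods. We also determine the worst-case trade-off between residual shaping and amplification, up to constant factors in its slope for finite $N$ and exactly as $N\to\infty$.

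## 1 Introduction

Reward functions that differ by potential shaping induce the same optimal policies (Ng et al., 1999). Direct comparison methods therefore *canonicalize* rewards before measuring a distance between them, which avoids the cost of training policies. EPIC (Gleave et al., 2021) and DARD (Wulfe et al., 2022) canonicalize by averaging rewards over large sets of transitions. When few of those transitions have been observed, some shaping survives.

Nyanhongo et al. (2025) proposed the Sparsity Resilient Reward Distance (SRRD) for this setting. Let $M$ be the largest absolute potential and $Z$ the largest absolute unshaped reward. Their Theorem 1 assumes that the fraction of unsampled forward transitions is negligible, and gives

$$
\mathrm{RSE}(\hat C_{SRRD})\le \frac{M}{3Z},\qquad \mathrm{RSE}(\hat C_{DARD})\le \frac{2M}{3Z},\qquad \mathrm{RSE}(\hat C_{EPIC})\le \frac{M}{Z}. \tag{1}
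$$

In all three cases the numerator, which bounds the residual shaping, is $2M$. Only the denominators differ. They are $6Z$, $3Z$ and $2Z$, and they bound the canonical reward. We call the factor multiplying $Z$ the *amplification*, since it also controls how much an error in a learned reward can grow during canonicalization.

A good method needs both a small residual and a small amplification. Once the residual is zero, amplification is the only quantity left to improve. We determine which combinations are possible.

**Contributions.** We strengthen (1) in three steps.

1. Theorem 1 removes the sampling assumption and obtains zero RSE with amplification $O(\log N)$, uniformly in the discount $\gamma$. For very sparse samples, $N$ can be replaced by the number of independent cycles.
2. Theorem 2 gives matching upper and lower bounds on the residual at a prescribed amplification. The amplification needed for zero RSE is $\Theta(\log N)$ in general, and $\Theta(\min\{\log N,1/(1-\gamma)\})$ without terminal states.
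3. Theorem 3 shows that nearly the same barrier applies to methods whose output is not a shaping of their input.

| Method | Assumption | Residual | Amplification |
|---|---|---|---|
| SRRD | forward transitions sampled | at most $2M$ | $6$ to $8$ |
| VALPotential | no terminal states, $\gamma<1$ | $0$ | can reach $1/(1-\gamma)$ |
| Divergence-free | none | $0$ | can reach $\sqrt N/4$ |
| **RBA** | **none** | $0$ | $O(\log N)$, **optimal** |

## 2 Related Works

Zero residual by itself is not new. Jenner et al. (2022) canonicalize on any transition graph by projecting orthogonally onto the divergence-free rewards. Skalse et al. (2024) study minimal-norm canonicalizations and value-based ones, including VALPotential. These are the closest earlier methods, and Proposition 1 shows that orthogonal and value-based canonicalization can have large amplification. The general projection theorem of Kadec and Snobar (1971) yields an exact method with amplification $1+\sqrt N$. We know of no better earlier bound that holds for all discounts.

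The special case of *no discounting and zero residual* is essentially known in metric geometry. There, the tree embeddings of Fakcharoenphol et al. (2004) give $O(\log N)$, by the argument used for transportation metrics (Charikar, 2002; Indyk and Thaper, 2003). Khot and Naor (2006) prove a matching obstruction on the Hamming cube. Dilworth et al. (2023) identify a minimal projection onto the cycle space of the cube. Our results cover discounted shaping, whose sum around a cycle need not vanish, and nonzero residuals.

Several tools are borrowed. Lemma 1 is a deterministic form of the ball-growth argument of Fakcharoenphol et al. Vertex rescaling is standard for lossy flows; see, for example, Daitch and Spielman (2008). Bounds in terms of cycle rank were obtained for tree embeddings by Gupta et al. (2004). The lower bounds use linearization of Lipschitz maps, in the spirit of Lindenstrauss (1964), and trace duality, as in König and Tomczak-Jaegermann (1994). The new step in the upper bound is a reduction from discounted to undiscounted shaping that loses only a factor of three.

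## 3 Preliminaries

This section fixes notation, separates the two components of the RSE, and examines the existing exact methods.

### 3.1 Reward Samples

Let $B$ be a finite nonempty set of sampled transitions $(s,a,s')$ of a Markov Decision Process with discount $\gamma\in(0,1]$. Let $S$ be the set of states occurring in $B$, and let $N=|S|$. A *reward sample* is a vector $R\in\mathbb R^B$. A potential $\phi\in\mathbb R^S$ induces the shaping

$$\nabla\phi(s,a,s')=\gamma\phi(s')-\phi(s).$$

A state is *terminal* if no transition of $B$ leaves it. We call $B$ *continuing* if it has no terminal state.

View $B$ as an undirected multigraph with $\kappa$ connected components. Its *cycle rank* is $\beta=|B|-N+\kappa$. If $B$ comes from rollouts, $\beta$ is at most the number of steps that land on a previously visited state.

We write $\|\cdot\|$ for the maximum norm and the induced operator norm. We also use $t_+=\max\{t,0\}$ and $H_q=\sum_{i=1}^q 1/i$, with $H_0=0$. Finally, set

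$$[X]=\min_{K\in\mathbb R}\|X-K\|=\tfrac12(\max X-\min X),\qquad \Delta(R_1,R_2)=\min_\phi\|R_1-R_2-\nabla\phi\|.$$

The seminorm $[\cdot]$ discards constant shifts, as the RSE does. The quantity $\Delta$ measures how far two samples are from being equivalent.

### 3.2 Canonicalization and Amplification

**Definition 1 (Canonicalization).** A canonicalization is a map $C:\mathbb R^B\to\mathbb R^B$ such that, for every $R$, the difference $C(R)-R$ is a potential shaping plus a constant. It may depend arbitrarily on $B$ and $\gamma$, and it need not be linear.

**Definition 2 (Robustness).** For $\Lambda,\varepsilon\ge0$, the map $C$ is *$(\Lambda,\varepsilon)$-robust* if

$$[\,C(R+E+\nabla\phi)-C(R)\,]\le\Lambda\|E\|+\varepsilon\|\phi\|\qquad\text{for all }R,E,\phi. \tag{2}$$

For linear $C$, condition (2) says that, up to constants, the unshaped canonical reward is at most $\Lambda Z$ and the residual shaping is at most $\varepsilon M$. The resulting guarantee is

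$$\mathrm{RSE}\le \frac{\varepsilon M}{\Lambda Z}.$$

Nyanhongo et al. certify $\Lambda$ by counting the terms in a formula, whereas we allow any valid bound. The worst cases behind (1) have $(\Lambda,\varepsilon)=(6,2)$, $(3,2)$ and $(2,2)$. Overstating $\Lambda$ would lower the RSE artificially, so we fix $\Lambda$ and minimize $\varepsilon$.

### 3.3 Limitations of Existing Exact Methods

VALPotential maps $R$ to $R+\nabla V^\pi$, where $V^\pi$ is the value of a fixed policy under $R$. The divergence-free method projects $R$ onto the orthogonal complement of $\operatorname{Im}\nabla$, here with uniform weights on $B$.

**Proposition 1.** *For each $\gamma<1$, there is a three-state continuing sample on which VALPotential has $\Lambda\ge1/(1-\gamma)$ for every policy. For each $\gamma\in(0,1]$ and infinitely many $N$, there is a sample on which the divergence-free method has $\Lambda\ge\sqrt N/4$.*

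*Proof.* See Appendix A.5.

## 4 Approach: Rescaled Ball Averaging (RBA)

RBA estimates the potential and subtracts its shaping. It has three stages.

- **Pruning.** States of degree at most two are eliminated at no cost in amplification.
- **Rescaling.** Each potential value is divided by the largest value it can take under a shaping of norm one. This turns the problem into an undiscounted one on a graph with one extra vertex.
- **Averaging.** Path sums in that graph are averaged over balls of all radii.

Pruning, described in Appendix A.2, changes the coefficients of $\nabla$. We therefore work with a general *two-term system*. This is a directed multigraph $(S,B)$, with loops allowed, together with the operator

$$\nabla\phi(e)=c_e\phi(s')-b_e\phi(s)\qquad\text{for } e:s\to s',\quad b_e,c_e>0.$$

Initially $c_e=\gamma$ and $b_e=1$. Each connected component is treated separately, in one of two ways.

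*Rooted case.* If $\nabla$ is injective on the component, choose a positive vector $\rho$ and linear functionals $w_s$ satisfying

$$\|\nabla\rho\|\le1,\qquad |w_s(R)|\le\|R\|,\qquad w_s(\nabla\phi)=\phi(s)/\rho(s) \tag{3}$$

for all $s$, $R$ and $\phi$.

*Unrooted case.* Otherwise, choose a positive $\rho$ with $\nabla\rho=0$, and put $w_s=0$.

Lemma 2 shows that these choices exist. Now give each edge $e:s\to s'$

$$\text{length }\ \frac{2}{b_e\rho(s)}\qquad\text{and label }\ \frac{R(e)-\nabla\rho(e)\,w_{s'}(R)}{b_e\rho(s)}. \tag{4}$$

In the rooted case, also add a vertex $o$ and, for each $s$, an edge $o\to s$ of length $1$ and label $w_s(R)$.

Let $\delta$ be the shortest-path metric of this graph, ignoring directions. Fix one shortest path for each unordered pair of vertices, independently of $R$. Let $Y(u,v)$ be the sum of the labels along the chosen path from $v$ to $u$, with labels negated on edges traversed backwards.

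Let $\mu_{x,r}$ be the uniform distribution on the closed ball of radius $r$ around $x$. With $u$ and $v$ drawn independently, set

$$JY(x)=\frac1{\ln5}\int_0^\infty \mathbb E_{u\sim\mu_{x,r},\,v\sim\mu_{x,5r}}\,Y(u,v)\ \frac{dr}{r}. \tag{5}$$

**Definition 3 (RBA Canonical Reward).** Put $\hat\psi(s)=JY(s)-JY(o)$ in the rooted case, and $\hat\psi(s)=JY(s)$ in the unrooted case. On the pruned system,

$$C_{RBA}(R)=R-\nabla(\rho\hat\psi), \tag{6}$$

where $\rho\hat\psi$ is the pointwise product. The values on the original transitions are recovered by undoing the pruning.

The construction is deterministic and takes polynomial time, since $\rho$ and the $w_s$ solve linear programs. If pruning is skipped on a continuing sample, no linear programming is needed. The cost is then $O(|B|+N^3)$ operations, and the amplification is still at most $1+27H_{N+1}$ (Appendix A.6).

### 4.1 Relative Shaping Errors

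**Theorem 1 (Exact removal with logarithmic amplification).** *For any $B$ and any $\gamma\in(0,1]$, let*

$$\Lambda_B=1+27H_{\min\{N,2\beta\}+1}.$$

*Then $C_{RBA}$ is a linear canonicalization, and for all $R$ and $\phi$,*

$$C_{RBA}(R+\nabla\phi)=C_{RBA}(R),\qquad \|C_{RBA}(R)\|\le\Lambda_B\|R\|.$$

*In particular, its RSE is zero. Moreover, any two reward samples on $B$ satisfy*

$$\Delta(R_1,R_2)\le\|C_{RBA}(R_1)-C_{RBA}(R_2)\|\le\Lambda_B\,\Delta(R_1,R_2). \tag{7}$$

*Proof.* See Appendices A.1 and A.2.

Unlike (1), inequality (7) also covers samples that are only approximately equivalent. Its bounds depend on neither the horizon nor the size of the shaping.

To describe the full trade-off, let $\varepsilon_{\rm all}(N,\gamma,\Lambda)$ be the infimum of those $\varepsilon$ for which every $B$ with at most $N$ states admits a $(\Lambda,\varepsilon)$-robust canonicalization. Define $\varepsilon_{\rm cont}$ in the same way for continuing $B$.

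**Theorem 2 (Optimal trade-off).** *Let $N\ge8$ and $\gamma\in(0,1]$. Let $d$ be the largest odd integer with $2^d\le N$, and put $h=27H_{N+1}$ and $\tau=(1-\gamma)/(1+\gamma)$.*

*(a) For $\Lambda\ge1$,*

$$(1+\gamma)\Big(1-(\Lambda-1)\big(\tau+\tfrac2{d-2}\big)\Big)_+\ \le\ \varepsilon_{\rm cont}\ \le\ (1+\gamma)\Big(1-(\Lambda-1)\max\big\{\tau,\tfrac1h\big\}\Big)_+ .$$

*(b) For $\Lambda\ge3$,*

$$2\gamma\Big(1-\frac{2(\Lambda-1)}{d-2}\Big)_+\ \le\ \varepsilon_{\rm all}\ \le\ 2\gamma\Big(1-\frac{\Lambda-3}{h}\Big)_+ .$$

*The lower bound in (b) holds for all $\Lambda\ge1$. Both upper bounds are achieved by linear maps that satisfy (2) with $\|\cdot\|$ in place of $[\cdot]$.*

*Proof.* See Appendix A.3.

Both $d$ and $h$ are $\Theta(\log N)$. Setting the residual to zero therefore gives the thresholds $\Theta(\log N)$ and $\Theta(\min\{\log N,1/(1-\gamma)\})$ stated in Section 1.

At fixed $\Lambda$, the upper and lower bounds have the same limit as $N\to\infty$:

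$$\varepsilon_{\rm cont}\to\big(2-\Lambda(1-\gamma)\big)_+,\qquad \varepsilon_{\rm all}\to2\gamma\quad(\Lambda\ge3). \tag{8}$$

For example, keep the denominator $6Z$ used for SRRD in (1). The best RSE bounds that do not depend on $N$ are then exactly

$$\frac{\gamma M}{3Z}\ \text{ for arbitrary samples},\qquad \Big(\gamma-\frac23\Big)_+\frac MZ\ \text{ for continuing samples}.$$

Some formulas, including DARD, need not return a shaping of their input. The next result drops that requirement. Some condition must replace it, since the zero map has no residual and no amplification. We require only that differences between inequivalent samples are preserved.

**Theorem 3 (Beyond canonicalization).** *There are absolute constants $c$ and $N_0$ such that, for every $N\ge N_0$, some continuing sample $B$ with at most $N$ states has the following property. Let $\gamma\in(0,1]$, and let $F:\mathbb R^B\to\mathbb R^B$ satisfy*

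$$\|F(R_1)-F(R_2)\|\ge\Delta(R_1,R_2),\qquad \|F(R+E+\nabla\phi)-F(R)\|\le\Lambda\|E\|+\varepsilon\|\phi\|$$

*for all inputs. Then*

$$\varepsilon\ \ge\ 2-\Lambda\Big(1-\gamma+c\,\frac{\ln\ln N}{\ln N}\Big).$$

*Proof.* See Appendix A.4.

Thus the first limit in (8) remains optimal in this class. For exact removal on continuing samples, such maps can save at most a factor $O(\log\log N)$ in worst-case amplification.

## 5 Conclusion and Future Work

Potential shaping can be removed completely from any reward sample with only logarithmic amplification, and in the worst case no canonicalization achieves a smaller order. With less amplification, the unavoidable residual follows the linear trade-off of Theorem 2.

These guarantees concern the maximum norm, in which the RSE is defined. For mean-square error, orthogonal projection already has amplification one. The constant $27$ is not optimized, and we have not evaluated RBA experimentally. Future work could seek a nearly linear-time implementation and decide whether the factor $\ln\ln N$ in Theorem 3 is necessary.

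## A Derivations, Theorems and Proofs

### A.1 Averaging and Rescaling

**Lemma 1.** *Let $(X,\delta)$ be a metric space with $q$ points, and let $Y(u,v)=-Y(v,u)$. Then (5) is well defined and linear in $Y$. Moreover:*

1. *If $Y(u,v)=\psi(u)-\psi(v)$, then $JY=\psi-\bar\psi$, where $\bar\psi$ is the mean of $\psi$ on $X$.*
2. *If $|Y(u,v)|\le\delta(u,v)$ for all $u,v$, then $|JY(x)-JY(y)|\le9H_q\,\delta(x,y)$ for all $x,y$.*

*Proof.* For small $r$, both balls in (5) equal $\{x\}$. For large $r$, both equal $X$. In either case the integrand vanishes by antisymmetry, so the integral converges. Linearity is clear.

For part 1, let $g(r)$ be the mean of $\psi$ under $\mu_{x,r}$. For small $r_0$ and large $r_1$,

$$\int_{r_0}^{r_1}\big(g(r)-g(5r)\big)\frac{dr}r=\int_{r_0}^{5r_0}g(r)\frac{dr}r-\int_{r_1}^{5r_1}g(r)\frac{dr}r=(\psi(x)-\bar\psi)\ln5 .$$

For part 2, put $t(r)=\|\mu_{x,r}-\mu_{y,r}\|_1$. The product measures $\mu_{x,r}\otimes\mu_{x,5r}$ and $\mu_{y,r}\otimes\mu_{y,5r}$ differ by at most $t(r)+t(5r)$ in $\ell_1$. On the support of either one, $|Y|\le6r$. Hence

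$$|JY(x)-JY(y)|\le\frac6{\ln5}\int_0^\infty\big(t(r)+t(5r)\big)\,dr=\frac{36}{5\ln5}\int_0^\infty t(r)\,dr .$$

Write $\delta_0=\delta(x,y)$. Let $m(r)$ be the size of the larger of the two balls of radius $r$ around $x$ and $y$, with $m(r)=0$ for $r<0$. Their intersection $I_r$ contains both balls of radius $r-\delta_0$. Therefore

$$t(r)=2\Big(1-\frac{|I_r|}{m(r)}\Big)\le2\Big(1-\frac{m(r-\delta_0)}{m(r)}\Big)\le2\big(H_{m(r)}-H_{m(r-\delta_0)}\big).$$

Integration telescopes: for every $T\ge\delta_0$,

$$\int_0^Tt(r)\,dr\le2\int_{T-\delta_0}^TH_{m(r)}\,dr\le2\delta_0H_q.$$

The claim follows because $72/(5\ln5)<9$. ∎

**Lemma 2.** *In a connected two-term system, the choices of $\rho$ and $w_s$ required in Section 4 exist.*

*Proof.* Suppose $\nabla$ has a nonzero kernel vector $\rho$. The equations $c_e\rho(s')=b_e\rho(s)$ and connectivity force all its entries to have the same strict sign. We may take that sign to be positive.

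Now suppose $\nabla$ is injective. The set $Q=\{\phi:\|\nabla\phi\|\le1\}$ is compact and symmetric, and has $0$ in its interior. Define

$$\rho(s)=\max_{\phi\in Q}\phi(s)\in(0,\infty).$$

For an edge $e:s\to s'$, take $\phi\in Q$ attaining $\rho(s')$. Then

$$c_e\rho(s')\le1+b_e\phi(s)\le1+b_e\rho(s).$$

Taking $\phi$ to attain $\rho(s)$ instead gives $b_e\rho(s)\le1+c_e\rho(s')$. Thus $\|\nabla\rho\|\le1$.

By the definition of $\rho$, the functional $\nabla\phi\mapsto\phi(s)/\rho(s)$ has norm one on $\operatorname{Im}\nabla$. Let $w_s$ be a Hahn–Banach extension of it to $\mathbb R^B$. ∎

Call a linear map $C$ *exact* if $C\nabla=0$ and $C(R)-R\in\operatorname{Im}\nabla$ for all $R$.

**Lemma 3.** *On a two-term system with $n$ vertices, formula (6) defines an exact map of norm at most $1+27H_{n+1}$.*

*Proof.* It suffices to treat one component. The lengths and paths do not depend on $R$, and the labels are linear in $R$. So the map is linear, and by (6) it changes $R$ by an element of $\operatorname{Im}\nabla$. We use the product rule

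$$\nabla(\rho\psi)(e)=b_e\rho(s)\big(\psi(s')-\psi(s)\big)+\nabla\rho(e)\,\psi(s'). \tag{9}$$

*Invariance.* Let $R=\nabla\phi$. Put $\psi=\phi/\rho$, with $\psi(o)=0$ if there is a root. By (9), together with (3) in the rooted case and $\nabla\rho=0$ in the unrooted case, every label equals the increment of $\psi$ along its edge. Hence $Y(u,v)=\psi(u)-\psi(v)$.

In the rooted case, Lemma 1 gives $\hat\psi=\psi$. In the unrooted case, it gives $\hat\psi=\psi-\bar\psi$, and the constant contributes nothing because $\nabla\rho=0$. In both cases $\nabla(\rho\hat\psi)=R$, so (6) vanishes.

*Norm.* Let $\|R\|\le1$ and $K=9H_{n+1}$. The numerator of the label in (4) is at most $2$ in absolute value, and $|w_s(R)|\le1$. So every label is bounded by the length of its edge, and $|Y(u,v)|\le\delta(u,v)$. For $e:s\to s'$, Lemma 1 gives

$$|\hat\psi(s')-\hat\psi(s)|\le \frac{2K}{b_e\rho(s)}.$$

In the rooted case it also gives $|\hat\psi(s')|\le K\delta(s',o)\le K$. In the unrooted case the last term of (9) is zero. Substituting into (9) yields $\|\nabla(\rho\hat\psi)\|\le3K$. ∎

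### A.2 Pruning and Proof of Theorem 1

Count each loop twice in the degree of its vertex. While some vertex $v$ has degree at most two, apply one of the following reductions. Each turns an exact map $C'$ on the smaller system into an exact map $C$ on the larger one, with $\|C\|\le\max\{1,\|C'\|\}$.

**Isolated vertex.** Delete $v$.

**A single loop $e$.** Delete $v$ and $e$. Put $C(R)(e)=0$ if $c_e\ne b_e$, and $C(R)(e)=R(e)$ otherwise. Use $C'$ on the remaining edges.

**A single non-loop edge $e$.** Delete $v$ and $e$. Put $C(R)(e)=0$ and use $C'$ elsewhere. Then $C\nabla=0$. A potential that represents $C(R)-R$ away from $e$ extends to $e$ by a suitable choice of its value at $v$.

**Two non-loop edges $e,f$.** Negating a row of $\nabla$ and the matching reward coordinate reverses that edge and preserves all norms. We may therefore assume $e:u\to v$ and $f:v\to w$, where $u=w$ is allowed. Let $\theta=b_f/(b_f+c_e)$. Replace $v$, $e$ and $f$ by a single edge $g:u\to w$ with

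$$R'(g)=\theta R(e)+(1-\theta)R(f),$$

$$\nabla'\phi(g)=\theta\nabla\phi(e)+(1-\theta)\nabla\phi(f)=(1-\theta)c_f\,\phi(w)-\theta b_e\,\phi(u).$$

Leave the other edges unchanged. This is again a two-term system, and $\|R'\|\le\|R\|$. Put $C(R)(e)=C(R)(f)=C'(R')(g)$, and use $C'(R')$ elsewhere.

Shapings are sent to shapings, so $C\nabla=0$. Next, write $C'(R')-R'=\nabla'\phi$, and choose $\phi(v)$ so that $C(R)-R=\nabla\phi$ holds at $e$. The equation at $g$ is a convex combination, with positive weights, of the equations at $e$ and $f$. So the equation at $f$ holds too.

**Conclusion.** No reduction increases the cycle rank. When none applies, suppose $n$ vertices remain. All have degree at least three, so there are at least $3n/2$ edges and $\beta\ge n/2$. Thus $n\le\min\{N,2\beta\}$. By Lemma 3, $C_{RBA}$ is exact and has norm at most $\Lambda_B$.

For every $\phi$,

$$C_{RBA}(R_1)-C_{RBA}(R_2)=C_{RBA}(R_1-R_2-\nabla\phi),$$

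which gives the upper bound in (7). The same difference is itself a shaping of $R_1-R_2$, which gives the lower bound. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Upper Bounds

Choose one outgoing transition $e(s)$ for each non-terminal state $s$, and let $\nu(s)$ be its endpoint.

**Continuing samples.** If $\gamma<1$, define

$$V(s)=\sum_{t\ge0}\gamma^tR\big(e(\nu^t(s))\big). \tag{10}$$

When $R=\nabla\phi$, the sum telescopes to $V=-\phi$. So the VALPotential map $R\mapsto R+\nabla V$ is exact, and its norm is at most $1+1/\tau$.

Together with Theorem 1, this gives an exact map $C$ of norm at most $1+K$, where $K=\min\{1/\tau,h\}$ and $1/0=\infty$. Take $\theta=\min\{1,(\Lambda-1)/K\}$. The map $(1-\theta)I+\theta C$ has norm at most $\Lambda$ and sends $\nabla\phi$ to $(1-\theta)\nabla\phi$. Since $\|\nabla\phi\|\le(1+\gamma)\|\phi\|$, this proves the upper bound in (a).

**Arbitrary samples.** Put $V_1(s)=R(e(s))$ at non-terminal states and $V_1(s)=0$ at terminal states. The map $C_1(R)=R+\nabla V_1$ has norm at most $3$.

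It sends $\nabla\phi$ to $\nabla\phi_1$, where $\phi_1(s)=\gamma\phi(\nu(s))$ at non-terminal states and $\phi_1(s)=\phi(s)$ at terminal states. Every transition starts at a non-terminal state, so $\|\nabla\phi_1\|\le2\gamma\|\phi\|$.

Take $\theta=\min\{1,(\Lambda-3)/h\}$. The map $(1-\theta)C_1+\theta C_{RBA}$ has norm at most $3+\theta h\le\Lambda$ and residual at most $2\gamma(1-\theta)\|\phi\|$. This proves the upper bound in (b).

#### A.3.2 Reduction to Linear Maps

Let $W$ be the subspace spanned by $\operatorname{Im}\nabla$ and the constants. Let $C$ be a $(\Lambda,\varepsilon)$-robust canonicalization.

Fix a transition $e_0$, and subtract the constant $C(R)(e_0)$ from each output. The resulting map is still a $(\Lambda,\varepsilon)$-robust canonicalization, and it is $2\Lambda$-Lipschitz in the maximum norm. By Rademacher's theorem, a Lipschitz map between finite-dimensional spaces is differentiable almost everywhere. Let $L$ be the derivative at one such point. Taking limits of difference quotients gives

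$$\operatorname{Im}(L-I)\subseteq W,\qquad [L(E+\nabla\phi)]\le\Lambda\|E\|+\varepsilon\|\phi\|. \tag{11}$$

#### A.3.3 Lower Bounds

Take the states $\{-1,1\}^d$, and let $x^i$ denote $x$ with coordinate $i$ flipped. Write $(x,i)$ for the transition from $x$ to $x^i$ under action $i$. Call $x$ *even* if it has an even number of negative entries.

Let $B_{\rm full}$ contain all these transitions; it is continuing. Let $B_{\rm even}$ contain those that start at an even state.

For $e=(x,i)$ and a state $y$, write $z_l=x_ly_l$. Define a potential $g_e$ and a test reward $T_e$ by

$$g_e(y)=\frac{z_i}{d-1}\sum_{l\ne i}z_l,\qquad T_e(y,j)=\begin{cases}g_e(y),&j=i,\\[2pt]-\dfrac{z_iz_j}{d-1},&j\ne i.\end{cases}$$

Directly from the definition, $\|g_e\|=1$ and

$$T_e(e)=1,\qquad \sum_{i=1}^dT_{(x,i)}=0,\qquad T_{(x^i,i)}=-T_{(x,i)},\qquad T_{(-x,i)}=T_{(x,i)}. \tag{12}$$

**Step 1: some test reward survives.** Let $B$ be either sample, and restrict each $T_e$ to $B$. We claim that

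$$\sum_{e\in B}X(e)\,T_e=0\qquad\text{for all }X\in W.$$

Write $X(x,i)=\gamma\phi(x^i)-\phi(x)+K$. The terms $K-\phi(x)$ contribute zero by the second identity in (12). By the third identity, the remaining sum is

$$-\gamma\sum_{(x,i)\in B}\phi(x^i)\,T_{(x^i,i)}.$$

Each endpoint occurs with all $d$ values of $i$, so this also vanishes by the second identity.

Let $\mathbf 1_f$ be the indicator of a transition $f$. Apply the claim to $X=(L-I)\mathbf 1_f$, evaluate at $f$, and sum over $f\in B$. This gives $\sum_{e\in B}((L-I)T_e)(e)=0$, and hence

$$\sum_{e\in B}(LT_e)(e)=|B|.$$

The involution $\sigma(x,i)=(-x^i,i)$ flips $d-1$ coordinates. Since $d$ is odd, it preserves both samples. By (12), $T_{\sigma e}=-T_e$. Therefore

$$|B|=\frac12\sum_{e\in B}\Big((LT_e)(e)-(LT_e)(\sigma e)\Big)\le\sum_{e\in B}[LT_e].$$

We can thus fix $e=(x,i)\in B$ with $[LT_e]\ge1$.

**Step 2: the test reward is close to a shaping.** On $B_{\rm full}$, put

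$$\eta=1-\gamma+\frac{2(1+\gamma)}{d-2},\qquad E=(1+\gamma+\eta)T_e+\nabla g_e .$$

Since $g_e(y^i)=-g_e(y)$, we have $E(y,i)=\eta g_e(y)$. For $j\ne i$, we have $g_e(y^j)=g_e(y)-2z_iz_j/(d-1)$, and so

$$E(y,j)=-(1-\gamma)g_e(y)-\frac{1+3\gamma+\eta}{d-1}z_iz_j=-(1-\gamma)g_e(y)-\frac{2(1+\gamma)}{d-2}z_iz_j .$$

Hence $\|E\|\le\eta$. Now apply (11) to $(1+\gamma+\eta)T_e=E+\nabla(-g_e)$ to obtain

$$1+\gamma+\eta\le\Lambda\eta+\varepsilon.$$

This is the lower bound in (a).

**Step 3: terminal states.** Let $\nabla_1$ be the shaping operator with discount $1$, and put $\eta_1=4/(d-2)$. The decomposition in Step 2 is valid for every $e$. With discount $1$, it reads

$$(2+\eta_1)T_e=E_1+\nabla_1(-g_e),\qquad \|E_1\|\le\eta_1.$$

Set $\phi=-\gamma g_e$ on even states and $\phi=-g_e$ on the other states. Then $\|\phi\|\le1$, and on $B_{\rm even}$ we have $\nabla\phi=\gamma\nabla_1(-g_e)$. Hence $\gamma(2+\eta_1)T_e=\gamma E_1+\nabla\phi$ on that sample. Step 1 and (11) give

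$$\gamma(2+\eta_1)\le\Lambda\gamma\eta_1+\varepsilon.$$

This is the lower bound in (b). ∎

### A.4 Proof of Theorem 3

We use three classical facts about simple graphs.

- For $q,g\ge3$, there is a $q$-regular graph of girth at least $g$ with at most $4q^g$ vertices (Erdős and Sachs, 1963).
- A graph with $m$ vertices and average degree at most $t$ has an independent set of size at least $m/(t+1)$ (Turán's theorem).
- A graph with $n$ vertices and at least $2n$ edges has a cycle of length at most $2\log_2n$. This is the Moore bound, applied to a subgraph of minimum degree at least three.

Let $\ell=\lceil2\log_2N\rceil$ and $q=4(2\ell^4+1)$. Let $k$ be the largest integer with $4q^{2k+1}\le N$. For large $N$, we have $k\ge1$ and $k=\Theta(\ln N/\ln\ln N)$.

Take a $q$-regular graph $G$ of girth at least $2k+1$, with $n\le N$ vertices and $m=qn/2$ edges. Let $B$ contain one transition in each direction along every edge. For an edge $e$ with a fixed orientation $s\to s'$, let $U_e$ be $1$ on that transition, $-1$ on its reverse, and $0$ elsewhere.

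The map $F$ is Lipschitz. Its derivative $L$ at a point of differentiability satisfies

$$\|LR\|\ge\Delta(R,0),\qquad\|L(E+\nabla\phi)\|\le\Lambda\|E\|+\varepsilon\|\phi\|.$$

**Step 1: each $U_e$ is close to a shaping.** Let $\delta'$ be the distance in $G$ with $e$ removed, so that $\delta'(s,s')\ge2k$. Define

$$\phi(x)=\big(1-\delta'(x,s')/k\big)_+-\big(1-\delta'(x,s)/k\big)_+ .$$

Then $\|\phi\|=1$, $\phi(s')=1$ and $\phi(s)=-1$. No edge other than $e$ meets the supports of both terms, so $\phi$ changes by at most $1/k$ along every other edge. It follows that $\|2U_e-\nabla\phi\|\le1-\gamma+1/k$, and hence

$$2\|LU_e\|\le\varepsilon+\Lambda(1-\gamma+1/k). \tag{13}$$

**Step 2: choosing a cycle.** Every sum $\sum_e\pm U_e$ has norm one. Therefore $\sum_e|(LU_e)(f)|\le\Lambda$ for each output coordinate $f\in B$. Call $e$ *heavy for $f$* if $|(LU_e)(f)|>\Lambda/\ell^2$. Fewer than $\ell^2$ edges are heavy for any given $f$.

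Say that two edges *conflict* if they are heavy for a common $f$. Since $|B|=2m$, there are at most $m\ell^4$ conflicting pairs. By Turán's theorem, there is a conflict-free set of at least $m/(2\ell^4+1)=2n$ edges. This set contains a cycle of length at most $\ell$.

**Step 3: testing on the cycle.** Let $R=\sum\pm U_e$ over that cycle, with signs following one direction of traversal. For any potential $\phi$, each cycle edge $s\to s'$ contributes $(1+\gamma)(\phi(s')-\phi(s))$ to $\langle R,\nabla\phi\rangle$. These contributions sum to zero, so

$$\|R-\nabla\phi\|\ge\frac{\langle R,R\rangle}{\|R\|_1}=1.$$

Thus $\Delta(R,0)\ge1$. For each coordinate $f$, at most one edge of the cycle is heavy. Using (13) for that edge gives

$$1\le\|LR\|\le\frac{\varepsilon+\Lambda(1-\gamma+1/k)}2+\frac\Lambda\ell .$$

Hence $\varepsilon\ge2-\Lambda(1-\gamma+1/k+2/\ell)$, which proves the theorem. ∎

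### A.5 Proof of Proposition 1

**VALPotential.** Take states $s_0,s_+,s_-$, transitions $s_0\to s_\pm$, and a loop at each of $s_\pm$. Give reward $\pm1$ to the transitions ending at $s_\pm$. Every policy has $V^\pi(s_\pm)=\pm1/(1-\gamma)$. The canonical rewards of the two transitions leaving $s_0$ therefore differ by $2/(1-\gamma)$, so $\Lambda\ge1/(1-\gamma)$.

**Divergence-free method.** For odd $k\ge3$, join two vertices by one edge $e_0$ and by $k$ internally disjoint paths of length $k$. This graph is bipartite, with $N=k(k-1)+2\le k^2$ vertices. Direct every edge from the first vertex class to the second.

Rescaling potentials on the second class shows that $\operatorname{Im}\nabla$ does not depend on $\gamma$. It contains the constants, and its orthogonal complement is the space of circulations.

Let $\chi$ be the circulation that sends one unit along $e_0$ and $1/k$ back along each path. Then $\|\chi\|_2^2=2$ and $\|\chi\|_1=k+1$. The circulations invariant under permuting the paths are the multiples of $\chi$, so $\mathbf 1_{e_0}$ projects to $\chi/2$.

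The projection is self-adjoint. Hence the reward $R=\operatorname{sign}\chi$ has canonical value $(k+1)/2$ at $e_0$. Its canonical values sum to zero, so $\Lambda\ge(k+1)/4\ge\sqrt N/4$. ∎

### A.6 Computational Complexity

We count arithmetic operations and logarithm evaluations.

In the rooted case, each $\rho(s)$ is the value of the linear program in Lemma 2. An optimal dual solution, divided by $\rho(s)$, gives $w_s$.

For an unpruned continuing sample with $\gamma<1$, one can instead take

$$\rho\equiv\frac1{1-\gamma},\qquad w_s(R)=-(1-\gamma)V(s),$$

with $V$ as in (10). These satisfy (3), which is all that Lemma 3 requires. The vector $V$ is computed in $O(N)$ operations by summing around each cycle of $\nu$ and propagating backwards. For $\gamma=1$, the unrooted case applies with $\rho\equiv1$.

All shortest paths and their label sums take $O(|B|+N^3)$ operations. For fixed $x$, the expectation in (5) is piecewise constant in $r$. It changes only when a vertex enters one of the two balls, which happens $O(N)$ times, and each update costs $O(N)$. Evaluating (5) at every vertex therefore costs $O(N^3)$.
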